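\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ms}[1]{\|#1\|_{\mathrm{ms}}}

\title{A Short Proof of the Sample-Complexity Bound for\\ Robust Data-Driven Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the robust data-driven Kalman filter (RDKF) of Duan, Liu, Xing, and Johansson. Their main theorem states that the error covariance of an RDKF learned from $N$ data segments is within $\cO(N^{-1/2})$ of the optimal one. We give a short proof that keeps the original sample-size threshold. First, the optimal covariance is inserted into the Riccati equation of the RDKF. This collects all perturbations of the equation in one residual, whose effect is bounded by an elementary order comparison. Then, the two filters are run on the same signals and subtracted. No external Riccati perturbation theorem, matrix series, or division into cases is needed. When the input is determined by the outputs, the same argument improves the rate to $\cO(1/N)$. Finally, scalar examples show that two conditions left implicit in the original statement cannot be omitted.
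\end{abstract}

\section{Introduction}\label{s1}

A Kalman filter depends on a system model, and when that model is learned from finitely many samples, one wants to know how much accuracy is lost. Duan et al.~\cite{duan} studied this question for data in which the state is recorded less often than the input and output. Their robust data-driven Kalman filter (RDKF) feeds a least-squares model into a robust recursion of the type introduced by Sayed~\cite{sayed}. Their main result \cite[Theorem~3]{duan} bounds the gap between its error covariance and the optimal one by $\cO(N^{-1/2})$, as soon as the number $N$ of data segments passes an explicit threshold.

Analyses of learned filters follow two routes: \emph{comparison of Riccati equations} and \emph{comparison of estimates}. The proof in \cite{duan} takes the first. It expands the difference of two Riccati equations and sums a series in two closed-loop matrices. It then bounds the actual error covariance through a weighted second-moment recursion and another series. This is carried out for an error in the state matrix alone, and four further cases are treated by analogy. Hu et al.~\cite{hu} likewise take the input and output matrices to be exact when analyzing a related filter. General Riccati perturbation bounds are given in \cite{konstantinov,mania,newton}. On the second route, Tsiamis et al.~\cite{tsiamis} bound the distance between a learned predictor and the optimal one, in a setting where the Kalman gain is itself identified from data. Duan et al.~\cite{mhe} make a similar comparison for moving horizon estimators.

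These general results do not directly shorten the proof for the RDKF. Its gain comes from a Riccati equation, so the second route still needs a perturbation bound. The bounds just cited, like the implicit function theorem, require a smallness condition of their own, which is not among the hypotheses in \cite{duan}. The underlying obstacle is that a direct comparison evaluates the model errors at the learned covariance, which is not yet known to be bounded.

We avoid this obstacle by regarding the \emph{true} covariance as an approximate solution of the \emph{learned} equation. The resulting proof has the following features.
\begin{enumerate}
\item All perturbations of the Riccati equation enter through one residual, evaluated at a fixed matrix. A residual bound with no smallness condition (\textbf{Lemma~\ref{lem}}) then controls every filter parameter at once (\textbf{Proposition~\ref{prop:gain}}).
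\item One subtraction of the two filters gives the main theorem at its original threshold (\textbf{Theorem~\ref{thm}}). Observability of the learned model is never needed. The only quoted results are the singular value bounds for a Gaussian matrix and the textbook properties of the Kalman filter with a known model.
\item A few more lines give the rate $\cO(1/N)$ under output feedback (\textbf{Corollary~\ref{cor:fast}}) and cover dependent data segments (\textbf{Corollary~\ref{cor:single}}).
\end{enumerate}

The tools are classical. The order argument in Lemma~\ref{lem} goes back to Thompson~\cite{thompson} and Krasnosel'skii~\cite{kras}, and the associated contraction property of Riccati maps is studied in \cite{lw,leelim}. Residual bounds for Riccati equations appear in \cite{sun}. The subtraction of filters follows \cite{tsiamis}, the least-squares step is a variant of those in \cite{dean,duan}, and the quadratic rate parallels the control result of \cite{mania}. The contribution here is their combination, in particular the use of the robustness term of the RDKF to cover the whole range of sample sizes.

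Sections~\ref{s2} and~\ref{s3} recall the setting and the filter. Section~\ref{s4} bounds the identification error, and Section~\ref{s5} bounds the performance gap. Section~\ref{s6} gives examples, Section~\ref{s7} concludes, and the Appendix contains all proofs.

\medskip\noindent
\emph{Notations}: We write $\|\cdot\|$ for the Euclidean and spectral norms, $s_{\min}$ for the smallest singular value, $\dagger$ for the pseudoinverse, and $\log$ for the natural logarithm. Symmetric matrices are compared in the positive semidefinite order. For a random vector, $\ms{v}=(\E\|v\|^2)^{1/2}$. The statement $M=\cO(t)$ means $\|M\|\le ct$, where $c$ depends only on the quantities $A,B,C,Q,R,L,P_x,P_u,\kappa$ introduced below and on an upper bound for $\lambda+1/\lambda$. It is not an asymptotic statement: $c$ is independent of $N$, $\delta$, $\epsilon$, and the data.

\section{Problem Formulation}\label{s2}

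\subsection{System Model}

The system is
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=Cx_k+\nu_k,
\end{equation}
with $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$, $y_k\in\mathbb{R}^p$, and unknown $A,B,C$. The vectors $x_0\sim\mathcal N(\bar x_0,P_0)$, $\omega_k\sim\mathcal N(0,Q)$, and $\nu_k\sim\mathcal N(0,R)$ are independent, and $P_0,Q,R>0$. Put $q=s_{\min}(Q)$.

\begin{assumption}\label{as:obs}
The pair $(C,A)$ in \eqref{sys} is observable.
\end{assumption}

\subsection{Data Collection}

The offline data consist of $N$ segments. Segment $i$ records the state $x_{k_i}$, the inputs $u_{k_i},\dots,u_{k_i+L-1}$, and the outputs $y_{k_i},\dots,y_{k_i+L}$. Stack these as the $i$-th columns of $X$, $U$, and $Y$, and stack the corresponding noises in $\Omega$ and $V$. Then
\begin{equation}\label{data}
Y=ZD+H\Omega+V,\qquad D=\begin{bmatrix}X\\U\end{bmatrix},\qquad Z=[\,G\quad H(I_L\otimes B)\,],
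\end{equation}
where
\[
G=\begin{bmatrix}C\\CA\\\vdots\\CA^L\end{bmatrix},\qquad
H=\begin{bmatrix}0&\cdots&0\\C&&0\\\vdots&\ddots&\\CA^{L-1}&\cdots&C\end{bmatrix}.
\]
Let $G_1$ and $G_2$ be the first and the last $Lp$ rows of $G$. Let $G_3$ be the block of $Z$ in its last $Lp$ rows and in columns $n+1,\dots,n+m$. Thus $G_2=G_1A$ and $G_3=G_1B$.

\begin{assumption}\label{as:L}
The segment length satisfies $L\ge\max\{n,m,p\}$.
\end{assumption}

\begin{assumption}\label{as:data}
The sampled states $x_{k_i}\sim\mathcal N(0,P_x)$, the recorded inputs $u_{k_i+h}\sim\mathcal N(0,P_u)$, and the noises in the segments are mutually independent, with $P_x,P_u>0$.
\end{assumption}

\begin{remark}
This is the statistical model used in \cite[Section~4 and Appendix~8.2]{duan} for widely separated segments of a stable trajectory. Corollary~\ref{cor:single} justifies that idealization. We allow general covariances, whereas \cite{duan} takes multiples of the identity. The full row rank of $D$, assumed there, holds almost surely for the sample sizes considered below.
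\end{remark}

\subsection{Problem Statement}

The filter operates on a new trajectory of \eqref{sys}, whose initial state and noises are independent of the offline data. The expectation $\E$ refers to this trajectory, with the data held fixed. The benchmark is the steady-state Kalman filter
\begin{equation}\label{kf}
x^*_{k+1|k}=Ax^*_k+Bu_k,\qquad x^*_{k+1}=x^*_{k+1|k}+K(y_{k+1}-Cx^*_{k+1|k}),
\end{equation}
where $x_0^*=\bar x_0$ and
\begin{equation}\label{dare}
K=\bar PC^T(R+C\bar PC^T)^{-1},\qquad P=(I-KC)\bar P,\qquad \bar P=APA^T+Q.
\end{equation}
Under Assumption~\ref{as:obs}, equation \eqref{dare} has a unique solution $\bar P>0$, and the second-moment matrices of $x^*_{k|k-1}-x_k$ and $x_k^*-x_k$ tend to $\bar P$ and $P$ \cite[Chapter~4]{am}. These two errors do not involve the input.

\begin{assumption}\label{as:mom}
The online trajectory satisfies $\ms{x_k}\le\kappa$ and $\ms{u_k}\le\kappa$ for all $k$.
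\end{assumption}

\begin{remark}\label{rem:input}
Only the state bound is written in \cite[Assumption~5]{duan}. If $B$ has full column rank, it implies an input bound, because $u_k=B^\dagger(x_{k+1}-Ax_k-\omega_k)$. For general $B$, the theorem is false without an input bound (Example~\ref{ex:input}). Both bounds are stated in the later work \cite{mhe}.
\end{remark}

\noindent\textbf{Problem:} For the RDKF estimate $\hat x_k$, let $P_{e,k}=\E\{(\hat x_k-x_k)(\hat x_k-x_k)^T\}$. Bound $\limsup_{k\to\infty}\|P_{e,k}-P\|$ in terms of $N$. This quantity equals the gap $\|P_{e,\infty}-P\|$ of \cite{duan} whenever the limit $P_{e,\infty}$ exists.

\section{RDKF Design}\label{s3}

This section restates \cite[Algorithm~1]{duan}. The first stage computes $Z_\sharp=YD^\dagger$. Let $G_\sharp$ and $G_{j,\sharp}$ be the blocks of $Z_\sharp$ in the positions of $G$ and $G_j$. The learned model is
\[
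A_\sharp=G_{1,\sharp}^\dagger G_{2,\sharp},\qquad B_\sharp=G_{1,\sharp}^\dagger G_{3,\sharp},\qquad C_\sharp=\text{the first $p$ rows of }G_\sharp .
\]

The second stage fixes the uncertainty level. Let $\sigma_\omega^2=\|Q\|$ and $\sigma_\nu^2=\|R\|$, and let $\sigma_{\min}^2$ and $\sigma_{\max}^2$ be the extreme eigenvalues of $\operatorname{diag}(P_x,P_u)$. For $\delta\in(0,1)$, put
\[
L_0=32L^2\log\frac{27}{\delta},\quad
\alpha_0=\frac{\sigma_{\max}\sigma_\omega L}{\sigma_{\min}^2},\quad
\beta_0=\frac{\sigma_{\max}\sigma_\nu}{\sigma_{\min}^2},\quad
M_Z=\alpha_0\|G_\sharp\|+\beta_0 .
\]
The sample-size condition of \cite{duan} is
\begin{equation}\label{cond}
\begin{gathered}
N\ge N_0(\epsilon,\delta)\triangleq L_0\max\{1,\ 2M_Z^2/\epsilon^2+2\alpha_0^2\},\\
0<\epsilon<\epsilon_0\triangleq\sqrt{\|G_1\|^2+s_{\min}(G_1)^2}-\|G_1\|.
\end{gathered}
\end{equation}
If some $\epsilon$ satisfies \eqref{cond}, then the smallest such value is
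\begin{equation}\label{eps}
\epsilon=\sqrt{2M_Z^2L_0/(N-2\alpha_0^2L_0)} .
\end{equation}
The algorithm uses this value, and so do we. It also takes a scalar $\lambda>\epsilon\|C_\sharp^TR^{-1}C_\sharp\|$ and sets
\[
\psi_A=\frac{\|A_\sharp\|+1}{s_{\min}(G_{1,\sharp})-\epsilon},\quad
\psi_B=\frac{\|B_\sharp\|+1}{s_{\min}(G_{1,\sharp})-\epsilon},\quad
\mu=\lambda\psi_A^2\epsilon,\quad
\hat R=R-\frac{\epsilon}{\lambda}C_\sharp C_\sharp^T .
\]
The condition on $\lambda$ ensures that $\hat R>0$.

The third stage is the recursion. For $S>0$, define
\begin{equation}\label{maps}
\begin{aligned}
\cK(S)&=SC_\sharp^T(\hat R+C_\sharp SC_\sharp^T)^{-1},\\
\cP(S)&=(I-\cK(S)C_\sharp)S=(S^{-1}+C_\sharp^T\hat R^{-1}C_\sharp)^{-1},\\
\hat\cP(S)&=(\cP(S)^{-1}+\mu I)^{-1},\qquad f(S)=A_\sharp\hat\cP(S)A_\sharp^T .
\end{aligned}
\end{equation}
Start from $\hat x_0=\bar x_0$ and $\hat P_0=(P_0^{-1}+\mu I)^{-1}$. For $k\ge0$, compute
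\begin{equation}\label{rdkf}
\begin{gathered}
\bar P_{k+1}=A_\sharp\hat P_kA_\sharp^T+Q,\qquad K_{k+1}=\cK(\bar P_{k+1}),\qquad \hat P_{k+1}=\hat\cP(\bar P_{k+1}),\\
\hat A_k=A_\sharp(I-\mu\hat P_k),\qquad \hat B_k=B_\sharp-\lambda\psi_B^2\epsilon\hat P_kJ,\\
\hat x_{k+1|k}=\hat A_k\hat x_k+\hat B_ku_k,\qquad
\hat x_{k+1}=\hat x_{k+1|k}+K_{k+1}(y_{k+1}-C_\sharp\hat x_{k+1|k}).
\end{gathered}
\end{equation}
Here $J$ is any fixed $n\times m$ matrix with $\|J\|\le1$. Our results hold for every initial $\hat P_0>0$, so they include the steady-state filter analyzed in \cite{duan}.

\begin{remark}\label{rem:lambda}
The formulas for $G_{3,\sharp}$ and $\hat B_k$ printed in \cite{duan} have consistent dimensions only for $m=n$. In that case they agree with ours for $J=I$. Every admissible $\lambda$ is allowed here, but the constants depend on a bound for $\lambda+1/\lambda$. This dependence is implicit in the first step of \cite[Appendix~8.5]{duan}, and it cannot be removed (Example~\ref{ex:lambda}).
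\end{remark}

\section{Data Informativity Analysis}\label{s4}

This section shows that \eqref{cond} makes the learned model accurate to order $\epsilon$. The randomness of the data enters only through the first proposition.

\begin{proposition}\label{prop:ls}
Let Assumptions~\ref{as:L} and~\ref{as:data} hold, and let $N\ge L_0$. With probability at least $1-2\delta/27$,
\begin{equation}\label{ls}
\|Z_\sharp-Z\|\le(\alpha_0\|G\|+\beta_0)\sqrt{L_0/N}.
\end{equation}
\end{proposition}

Appendix~\ref{app:ls} contains the proof. Its deterministic consequences, derived in Appendix~\ref{app:model}, are as follows.

\begin{proposition}\label{prop:model}
Let Assumptions~\ref{as:obs} and~\ref{as:L} hold, together with \eqref{cond} and \eqref{ls}. Then $\epsilon=\cO(\sqrt{L_0/N})$, the matrix $G_{1,\sharp}$ has full column rank, $\mu>0$, and
\begin{equation}\label{model}
A_\sharp-A,\ \ B_\sharp-B,\ \ C_\sharp-C,\ \ \hat R-R,\ \ \mu,\ \ \lambda\psi_B^2\epsilon\ \text{ are }\cO(\epsilon),
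\qquad 1/\mu=\cO(1/\epsilon).
\end{equation}
\end{proposition}

\section{RDKF Performance Evaluation}\label{s5}

This section passes from the model error to the filtering error. By \eqref{rdkf}, $\bar P_{k+1}=f(\bar P_k)+Q$ for $k\ge1$. The following lemma bounds the distance from any positive definite matrix to the fixed point of this recursion.

\begin{lemma}\label{lem}
Let $\hat R>0$ and $\mu>0$. The equation $S=f(S)+Q$ has a unique solution $\bar P_\sharp>0$, and $\bar P_k\to\bar P_\sharp$. Moreover, for every $S>0$,
\begin{equation}\label{res}
\|S-\bar P_\sharp\|\le q^{-1}\|\bar P_\sharp\|\,\|S-f(S)-Q\|.
\end{equation}
\end{lemma}

See Appendix~\ref{app:lem} for the proof. By continuity, $K_k,\hat P_k,\hat A_k,\hat B_k$ also converge, and we call their limits $K_\sharp,\hat P_\sharp,\hat A,\hat B$. Taking $S=\bar P$ in \eqref{res} leads to the next result, proved in Appendix~\ref{app:gain}.

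\begin{proposition}\label{prop:gain}
If Assumption~\ref{as:obs} and \eqref{model} hold and $\epsilon<\epsilon_0$, then $\bar P_\sharp-\bar P$, $K_\sharp-K$, $\hat A-A$, and $\hat B-B$ are all $\cO(\epsilon)$.
\end{proposition}

We can now state the main theorem of \cite{duan}, with the dependence on $\delta$ made explicit.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:obs}--\ref{as:mom} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the offline data, the following is true. If $N\ge N_0(\epsilon,\delta)$ and $\epsilon<\epsilon_0$, then the RDKF is well defined and
\begin{equation}\label{main}
\limsup_{k\to\infty}\|P_{e,k}-P\|=\cO\bigg(\sqrt{\frac{\log(27/\delta)}{N}}\bigg).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. The condition on $N$ is placed inside the probability statement because the threshold of \cite{duan} depends on the data through $M_Z$. When $N\ge L_0$ and \eqref{ls} holds, $M_Z=\cO(1)$, so the condition is met once $N$ exceeds a constant multiple of $\log(27/\delta)$.

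The next two results go beyond \cite[Theorem~3]{duan} and are not used in proving it. Their proofs are in Appendices~\ref{app:fast} and~\ref{app:single}.

\begin{corollary}\label{cor:fast}
In Theorem~\ref{thm}, suppose that for fixed offline data each $u_k$ is a measurable function of $y_0,\dots,y_k$. Then the right side of \eqref{main} can be replaced by $\cO(\log(27/\delta)/N)$.
\end{corollary}

\begin{corollary}\label{cor:single}
In place of Assumption~\ref{as:data}, let $A$ be Schur stable. Let the segments come from one stationary trajectory with state covariance $P_x$, driven by i.i.d.\ $\mathcal N(0,P_u)$ inputs that are independent of the noises, with $P_u>0$. Put $g_i=k_{i+1}-k_i-L\ge0$.
\begin{enumerate}
\item[(a)] If all $g_i\ge1$ and $\sum_{i<N}\operatorname{tr}\big(P_x^{-1}A^{g_i}P_x(A^{g_i})^T\big)\le\delta^2/2$, then Theorem~\ref{thm} holds unchanged.
\item[(b)] For arbitrary $g_i\ge0$ and each sufficiently large $N$, \eqref{main} holds with probability at least $1-\delta$, with a constant that may also depend on $\delta$.
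\end{enumerate}
\end{corollary}

\section{Examples}\label{s6}

Two scalar examples, both with $C=Q=R=1$, show that the conditions in Remarks~\ref{rem:input} and~\ref{rem:lambda} are needed for the theorem to be true.

\begin{example}\label{ex:input}
Let $A=B=0$, and apply $u_k=k$ online. Then $x_{k+1}=\omega_k$ is bounded in mean square. For the steady-state RDKF,
\[
\E\hat x_{k+1}=(1-K_\sharp C_\sharp)(\hat A\,\E\hat x_k+\hat Bk),\qquad 1-K_\sharp C_\sharp>0,
\]
so $P_{e,k}$ is unbounded whenever $\hat B\ne0$. With $J=1$ we have $\hat B<B_\sharp$. Reversing the sign of the offline input reverses the sign of $B_\sharp$ and preserves $G_\sharp$. Hence, given \eqref{cond}, the error is unbounded with probability at least $1/2$.
\end{example}

\begin{example}\label{ex:lambda}
Let $B=1$, apply $u_k=0$ online, and let $N\to\infty$ with \eqref{ls} in force. For $A=0$, the admissible choice $\lambda=2\epsilon C_\sharp^2$ gives $\hat R=1/2$, $\hat A\to0$, and $K_\sharp\to2/3$. The steady error variance tends to $5/9$, whereas $P=1/2$. For $A=1/2$, the choice $\lambda=\epsilon^{-2}$ gives $\mu\to\infty$, $\hat A\to0$, and $K_\sharp\to1/2$. The steady error variance tends to $7/12$, whereas $P=(\sqrt{65}-7)/2<7/12$.
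\end{example}

\section{Conclusion}\label{s7}

The sample-complexity bound for the RDKF has been derived from a least-squares estimate, a residual inequality, and one subtraction of two filters. Evaluating the learned Riccati map at the true covariance treats all of its perturbations together, and the robustness term makes an extra smallness condition unnecessary. Since the argument bounds the distance between the two estimates themselves, it also yields the rate $\cO(1/N)$ under output feedback.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:ls}}\label{app:ls}

We use the following bound \cite[Theorem~II.13]{ds}. If $\Gamma$ is an $a\times b$ matrix of independent $\mathcal N(0,1)$ entries, $a\le b$, and $t>0$, then each of the inequalities
\[
\|\Gamma\|\le\sqrt b+\sqrt a+t,\qquad s_{\min}(\Gamma)\ge\sqrt b-\sqrt a-t
\]
fails with probability at most $e^{-t^2/2}$. Take $t=\sqrt{L_0}/4$, so that $e^{-t^2/2}\le\delta/27$.

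By Assumption~\ref{as:data}, $D=\Sigma_1\Gamma_1$ and $H\Omega+V=\Sigma_2\Gamma_2$, where $\Gamma_1,\Gamma_2$ are independent standard Gaussian matrices and $\Sigma_1,\Sigma_2$ are the square roots of the column covariances. Here $s_{\min}(\Sigma_1)=\sigma_{\min}$. Each of the $L$ block columns of $H$ has norm at most $\|G\|$, so
\[
\|\Sigma_2\|\le\sigma_\omega L\|G\|+\sigma_\nu\le\sigma_{\min}(\alpha_0\|G\|+\beta_0).
\]
Both $D$ and $Y$ have at most $2L^2\le L_0/49$ rows. In particular, $D$ has full row rank almost surely, and \eqref{data} gives
\[
Z_\sharp-Z=\Sigma_2\,\Gamma_3\,(DD^T)^{-1/2},\qquad \Gamma_3=\Gamma_2D^T(DD^T)^{-1/2}.
\]
The matrix $\Gamma_3$ is standard Gaussian, because $D^T(DD^T)^{-1/2}$ has orthonormal columns and is independent of $\Gamma_2$. Thus, with probability at least $1-2\delta/27$,
\[
\|\Gamma_3\|\le\big(\tfrac27+\tfrac14\big)\sqrt{L_0},\qquad
s_{\min}(D)\ge\big(1-\tfrac17-\tfrac14\big)\sigma_{\min}\sqrt N .
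\]
The ratio of the two numerical factors is $15/17<1$, which gives \eqref{ls}. \qed

\subsection{Proof of Proposition~\ref{prop:model}}\label{app:model}

Let $\zeta=\|Z_\sharp-Z\|$. Since $\|G\|\le\|G_\sharp\|+\zeta$, squaring \eqref{ls} gives $N\zeta^2\le2L_0(M_Z^2+\alpha_0^2\zeta^2)$. By \eqref{eps}, this says $\zeta\le\epsilon$. Hence $M_Z=\cO(1)$ and $N\epsilon^2=2L_0(M_Z^2+\alpha_0^2\epsilon^2)=\cO(L_0)$.

Assumptions~\ref{as:obs} and~\ref{as:L} give $s\triangleq s_{\min}(G_1)>0$, and $\|G_1\|\ge s$ gives $\epsilon_0\le(\sqrt2-1)s<s/2$. Therefore
\[
0<s-2\epsilon_0\le s_{\min}(G_{1,\sharp})-\epsilon\le s .
\]
So $G_{1,\sharp}$ has full column rank and $G_{1,\sharp}^\dagger=\cO(1)$. Since $G_2=G_1A$ and $G_3=G_1B$,
\[
[\,A_\sharp-A\quad B_\sharp-B\,]=G_{1,\sharp}^\dagger[\,G_{2,\sharp}-G_{1,\sharp}A\quad G_{3,\sharp}-G_{1,\sharp}B\,]=\cO(\zeta),
\]
and $\|C_\sharp-C\|\le\zeta$. It follows that $\psi_A$, $\psi_B$, and $1/\psi_A$ are $\cO(1)$. The definitions of $\mu$ and $\hat R$ now give \eqref{model}. \qed

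\subsection{Proof of Lemma~\ref{lem}}\label{app:lem}

By \eqref{maps}, $f(S)=A_\sharp(S^{-1}+M)^{-1}A_\sharp^T$ with a fixed matrix $M\ge\mu I$. If $0<S\le\gamma S'$ and $\gamma\ge1$, then $S^{-1}+M\ge\gamma^{-1}(S'^{-1}+M)$, and hence
\begin{equation}\label{order}
f(S)\le\gamma f(S').
\end{equation}

Let $\bar P_\sharp>0$ be any fixed point, let $S>0$, and put $\eta=\|S-f(S)-Q\|/q$. Let $a,b>0$ be the best constants in $a\bar P_\sharp\le S\le b\bar P_\sharp$. By \eqref{order},
\begin{align*}
b>1+\eta\quad&\Longrightarrow\quad S\le f(S)+(1+\eta)Q<bf(\bar P_\sharp)+bQ=b\bar P_\sharp,\\
a<1-\eta\quad&\Longrightarrow\quad S\ge f(S)+(1-\eta)Q>af(\bar P_\sharp)+aQ=a\bar P_\sharp .
\end{align*}
These strict inequalities contradict the choice of $b$ and $a$. Thus $-\eta\bar P_\sharp\le S-\bar P_\sharp\le\eta\bar P_\sharp$. This proves \eqref{res}, and uniqueness follows by taking $\eta=0$.

The map $S\mapsto f(S)+Q$ is continuous and order preserving, with values between $Q$ and $Q+\mu^{-1}A_\sharp A_\sharp^T$. Its iterates from these two matrices are therefore monotone and converge to fixed points, which must coincide. The sequence $\bar P_k$ is squeezed between them. \qed

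\subsection{Proof of Proposition~\ref{prop:gain}}\label{app:gain}

Since $\epsilon<\epsilon_0$, any quantity that is $\cO(\epsilon)$ is also $\cO(1)$. We first check that
\begin{equation}\label{step}
S\ge Q,\quad S=\bar P+\cO(\epsilon)\quad\Longrightarrow\quad \cK(S)=K+\cO(\epsilon),\quad\hat\cP(S)=P+\cO(\epsilon).
\end{equation}
Put $W=\hat R+C_\sharp SC_\sharp^T$. Then $R=\hat R+(\epsilon/\lambda)C_\sharp C_\sharp^T\le(1+\epsilon/(\lambda q))W$, so $W^{-1}=\cO(1)$. By \eqref{dare} and \eqref{model},
\[
\cK(S)-K=(SC_\sharp^T-KW)W^{-1}=\cO(\epsilon),
\]
and therefore $\cP(S)=P+\cO(\epsilon)$. Finally, $0<\hat\cP(S)\le\cP(S)$ gives $\cP(S)-\hat\cP(S)=\mu\hat\cP(S)\cP(S)=\cO(\epsilon)$. This proves \eqref{step}.

At $S=\bar P$, \eqref{step} shows that the residual $\bar P-f(\bar P)-Q=APA^T-A_\sharp\hat\cP(\bar P)A_\sharp^T$ is $\cO(\epsilon)$. Lemma~\ref{lem} then gives
\begin{equation}\label{boot}
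\|\bar P_\sharp-\bar P\|=\cO(\epsilon\|\bar P_\sharp\|).
\end{equation}
We use this estimate twice. The robustness term gives $\|\bar P_\sharp\|\le\|Q\|+\|A_\sharp\|^2/\mu=\cO(1/\epsilon)$, so \eqref{boot} yields $\bar P_\sharp=\cO(1)$. With this bound, \eqref{boot} yields $\bar P_\sharp-\bar P=\cO(\epsilon)$.

Now \eqref{step} at $S=\bar P_\sharp$ gives $K_\sharp-K=\cO(\epsilon)$ and $\hat P_\sharp=\cO(1)$. The claims for $\hat A$ and $\hat B$ follow from \eqref{rdkf} and \eqref{model}. \qed

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

Condition \eqref{cond} requires $N\ge L_0$. By Proposition~\ref{prop:ls}, it suffices to treat data that satisfy \eqref{cond} and \eqref{ls}, so Propositions~\ref{prop:model} and~\ref{prop:gain} apply. Put $d_k=\hat x_{k|k-1}-x^*_{k|k-1}$. Subtracting \eqref{kf} from \eqref{rdkf} gives
\begin{align}
\hat x_k-x_k^*&=(I-K_kC_\sharp)d_k+(KC-K_kC_\sharp)x^*_{k|k-1}+(K_k-K)y_k,\label{diff}\\
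d_{k+1}&=\hat A_k(\hat x_k-x_k^*)+(\hat A_k-A)x_k^*+(\hat B_k-B)u_k.\notag
\end{align}
All these vectors are square integrable. For large $k$, the signals $x^*_{k|k-1},x^*_k,y_k,u_k$ are $\cO(1)$ in the norm $\ms{\cdot}$, by Assumption~\ref{as:mom} and the facts following \eqref{dare}. Their coefficients in the last two terms of each line are $\cO(\epsilon)$ for large $k$, by Proposition~\ref{prop:gain}. Hence, for large $k$,
\[
d_{k+1}=\Phi_kd_k+r_k,\qquad \Phi_k=\hat A_k(I-K_kC_\sharp),\qquad \ms{r_k}=\cO(\epsilon).
\]

The Riccati equation itself shows that this recursion contracts. By \eqref{maps}, $I-\mu\hat P_\sharp=\hat P_\sharp\cP(\bar P_\sharp)^{-1}$ and $I-K_\sharp C_\sharp=\cP(\bar P_\sharp)\bar P_\sharp^{-1}$. So $\Phi_k\to\Phi=A_\sharp\hat P_\sharp\bar P_\sharp^{-1}$. Since $\bar P_\sharp^{-1}\le\hat P_\sharp^{-1}$,
\[
\Phi\bar P_\sharp\Phi^T\le A_\sharp\hat P_\sharp A_\sharp^T=\bar P_\sharp-Q\le(1-\theta)\bar P_\sharp,\qquad\theta=q/\|\bar P_\sharp\|\in(0,1].
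\]
With $T=\bar P_\sharp^{-1/2}$, this says $\|T\Phi T^{-1}\|\le\sqrt{1-\theta}<1-\theta/2$. Also, $T$, $T^{-1}$, and $1/\theta$ are $\cO(1)$, because $Q\le\bar P_\sharp=\cO(1)$. Consequently, for large $k$,
\[
\ms{Td_{k+1}}\le(1-\theta/2)\ms{Td_k}+\cO(\epsilon).
\]
Thus $\limsup_k\ms{d_k}=\cO(\epsilon)$, and \eqref{diff} gives
\begin{equation}\label{close}
\limsup_{k\to\infty}\ms{\hat x_k-x_k^*}=\cO(\epsilon).
\end{equation}

Let $e_k^*=x_k^*-x_k$, so that $\E\{e_k^*e_k^{*T}\}\to P$. By the Cauchy--Schwarz inequality,
\[
\|P_{e,k}-\E\{e_k^*e_k^{*T}\}\|\le2\ms{e_k^*}\ms{\hat x_k-x_k^*}+\ms{\hat x_k-x_k^*}^2 .
\]
Therefore $\limsup_k\|P_{e,k}-P\|=\cO(\epsilon)=\cO(\sqrt{L_0/N})$, which is \eqref{main}. \qed

\subsection{Proof of Corollary~\ref{cor:fast}}\label{app:fast}

Let $\tilde x_k=\E\{x_k\mid y_0,\dots,y_k\}$. Under any output feedback law, its error covariance $\tilde P_k$ obeys the usual Kalman Riccati recursion \cite[Chapter~7]{kv}, and so tends to $P$ \cite[Chapter~4]{am}. For every square-integrable function $v$ of $y_0,\dots,y_k$, orthogonality gives
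\[
\E\{(v-x_k)(v-x_k)^T\}=\tilde P_k+\E\{(v-\tilde x_k)(v-\tilde x_k)^T\}.
\]
The choice $v=x_k^*$ shows that $\ms{x_k^*-\tilde x_k}\to0$. The choice $v=\hat x_k$, together with \eqref{close}, then gives $\limsup_k\|P_{e,k}-P\|=\cO(\epsilon^2)=\cO(L_0/N)$. \qed

\subsection{Proof of Corollary~\ref{cor:single}}\label{app:single}

(a) Include in each segment its noises. Given segments $1,\dots,i$, the state $x_{k_{i+1}}$ is Gaussian with covariance $P_x-A^{g_i}P_x(A^{g_i})^T$. The inputs and noises of segment $i+1$ are independent of that state and of the earlier segments. Put $T_i=P_x^{-1/2}A^{g_i}P_x(A^{g_i})^TP_x^{-1/2}$, so that $0\le T_i\le I/2$. By the chain rule, the relative entropy of the joint law of the segments with respect to the product of their marginals is
\[
-\tfrac12\sum_{i<N}\log\det(I-T_i)\le\sum_{i<N}\operatorname{tr}T_i\le\delta^2/2 .
\]
By Pinsker's inequality, the probabilities of any event under these two laws differ by at most $\delta/2$. The product law satisfies Assumption~\ref{as:data}. Hence \eqref{ls} fails with probability at most $2\delta/27+\delta/2<\delta$, and the rest of the proof is unchanged.

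(b) The columns of $D$ and $H\Omega+V$ are centered and jointly Gaussian, and the covariances between columns $i$ and $j$ decay geometrically in $|i-j|$. By the Gaussian fourth-moment formula, every entry of $DD^T/N$ and of $(H\Omega+V)D^T/N$ has variance $\cO(1/N)$. The means of these matrices are $\operatorname{diag}(P_x,I_L\otimes P_u)>0$ and $0$. Chebyshev's inequality therefore gives $\zeta=\|Z_\sharp-Z\|\le c_\delta N^{-1/2}$ with probability at least $1-\delta$, for large $N$.

On this event, $\epsilon$ in \eqref{eps} has exact order $N^{-1/2}$, because $M_Z$ is bounded and at least $\beta_0$. Allowing constants to depend on $\delta$, we have $\zeta=\cO(\epsilon)$ and $s_{\min}(G_{1,\sharp})-\epsilon\to s_{\min}(G_1)$. The end of Appendix~\ref{app:model} then gives \eqref{model} for large $N$, and the arguments of Appendices~\ref{app:gain} and~\ref{app:thm} apply. \qed

\end{document}
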